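\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{\underline{\bf Theorem}}[section]
\newtheorem{Lemma}{\underline{\bf Lemma}}
\newtheorem{Condition}{\underline{\bf Condition}}
\newtheorem{Remark}{\underline{\bf Remark}}
\def\trans{^{\rm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\hD}{\widehat{\mathbf{D}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\hV}{\widehat{\mathbf{V}}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\ba}{\boldsymbol{\alpha}}
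\newcommand{\ha}{\widehat{\boldsymbol{\alpha}}}
\newcommand{\hxi}{\widehat{\boldsymbol{\xi}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\hd}{\widehat{\boldsymbol{\delta}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ns}[1]{\|#1\|_{\Sigma}}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of asymptotic optimality for\\[2mm] sparse Fisher's discriminant analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 6mm

\begin{abstract}
Luo and Qi proved that sparse Fisher's discriminant analysis with thresholded linear constraints is asymptotically optimal for any fixed number of equally likely normal classes with a common covariance matrix. Their theorem assumes that the discriminant directions and their images under the covariance matrix are sparse in $l_1$ norm, and that the nonzero generalized eigenvalues are bounded away from zero, comparable and well separated. We give a short, self-contained proof. Two bounds on one determinant control all the estimated directions at once, and a pairwise comparison reduces the misclassification rate to two-class errors. The proof does not use the separation of the eigenvalues, and it allows the threshold to be zero, in which case only the directions need to be sparse. It also gives, for every fixed number of classes, the faster convergence rate that Luo and Qi obtained for two. As in their work, the estimates are global solutions of the defining optimization problems, with suitably chosen tuning parameters.
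\end{abstract}

\par\medskip\noindent
\underline{\bf Short title}: A short proof for sparse FDA

\section{Introduction}

When there are more variables than observations, the classic linear discriminant analysis (LDA) may do no better than chance \citep{BL}. Sparsity can repair this. For two normal classes, \citet{Shao} and \citet{CL} constructed sparse rules that are asymptotically optimal, meaning that the ratio of their misclassification rate to the Bayes rate tends to one in probability. With $K>2$ classes, Fisher's method extracts $K-1$ directions one after another, each under linear constraints determined by its predecessors. A sparse version was introduced by \citet{QLCZ}. \citet{LQa} applied soft-thresholding to its constraint vectors and proved, in their Theorem 4.6, that the resulting rule satisfies
\begin{align}
\frac{R_T(\mathbf{X})}{R_{OPT}}-1=O_p\left(\sqrt{\eta_n\log(1/\eta_n)}\right)\quad\text{when}\quad \eta_n=\nu_1\Lambda_p^2\sqrt{\frac{K\log p}{n}}\to0. \label{old}
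\end{align}
Here $\nu_1$ is the largest generalized eigenvalue and $\Lambda_p$ measures $l_1$ sparsity. The definitions and regularity conditions are recalled below.

The original proof, which is the only one we know for this estimator, has two long parts. The first is an induction that carries six bounds on the directions, the thresholded vectors and two families of projection matrices. The second estimates the probability of the regions where the sparse and optimal rules disagree. \citet{LQb} showed that such disagreement probabilities cannot in general give better than a square-root rate, and \citet{LQa} asked whether \eqref{old} can be improved. Later work has dealt with other multiclass estimators. \citet{Gay} studied penalized optimal scoring, and \citet{CZ}, \citet{BW} and \citet{BLW} obtained fast rates for the excess misclassification risk. Those results do not cover the sequential nonconvex problems considered here.

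The purpose of this paper is to prove \eqref{old} by a much shorter argument. The rule depends on the estimated directions only through their span, so we do not follow them individually. Instead we consider their normalized Gram matrix with respect to the between-class covariance. A dimension count shows that its diagonal entries are not much below one, and the constraints make its other entries small. Hence its determinant is not much below one. By Hadamard's inequality, the same determinant is at most one minus the penalty paid by any of the directions. Comparing the two bounds gives both the sparsity and the accuracy of the estimated span. We then bound the excess risk by a sum of two-class excess risks, for which there is an explicit formula. Under the assumptions of \citet{LQa} this gives the rate $O_p(\eta_n)$, and several of those assumptions turn out to be unnecessary.

The ingredients are classical. The dimension count is the one in the Courant--Fischer theorem. Testing the scale-invariant penalized criterion on a population vector is how \citet{LQa} treat their first component. Writing the excess risk as an integral of a density difference is standard \citep{DGL} and underlies the fast rates cited above. Reductions to pairwise excess risks also appear in the one-versus-one literature \citep{CV}, and the normal tail comparison is of the type used by \citet{Shao}. What we add is the determinant argument and the combination of these steps.

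Section \ref{sec2} fixes the model and notation, and Section \ref{sec3} describes the estimator. The results are stated in Section \ref{sec4}. Appendix A proves the theorems and Appendix B proves three elementary lemmas. No result of \citet{LQa,LQb} is used in the proofs.

\section{Fisher's discriminant analysis}\label{sec2}

For vectors, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

Fix $K\ge2$ and put $m=K-1$. Class $i$ has prior probability $1/K$ and distribution $N_p(\bmu_i,\bS)$ with density $f_i$, where $\bS$ is positive definite. All rules below are translation invariant, so we take $\sum_i\bmu_i=\mathbf{0}$. Let
\begin{align*}
\bB=\frac1K\sum_{i=1}^K\bmu_i\bmu_i\trans,\qquad \ns{\bu}^2=\bu\trans\bS\bu,\qquad \Delta_{ij}^2=(\bmu_i-\bmu_j)\trans\bS^{-1}(\bmu_i-\bmu_j).
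\end{align*}
The matrix $\bS^{-1/2}\bB\bS^{-1/2}$ has rank at most $m$. Let $\nu_1\ge\cdots\ge\nu_m$ be its leading eigenvalues and $\bS^{1/2}\ba_1,\ldots,\bS^{1/2}\ba_m$ corresponding orthonormal eigenvectors, chosen arbitrarily in case of ties. The $\ba_k$ are Fisher's discriminant directions. With $\bA=[\ba_1,\ldots,\ba_m]$ and $\bN={\rm diag}(\nu_1,\ldots,\nu_m)$,
\begin{align}
\bA\trans\bS\bA=\bI,\qquad \bB=\bS\bA\bN\bA\trans\bS,\qquad \bu\trans\bB\bu\le\nu_1\ns{\bu}^2\quad\text{for all }\bu. \label{spec}
\end{align}
Let $\bV$ be the span of the $\ba_k$. The projection onto $\bV$ that is orthogonal for the inner product $\bu\trans\bS\bv$ is $\bP=\bA\bA\trans\bS$.

\begin{Lemma}\label{lemPop}
If $\nu_m>0$, then $\bS^{-1}(\bmu_i-\bmu_j)\in\bV$ and $2K\nu_m\le\Delta_{ij}^2\le2K\nu_1$ for all $i\ne j$.
\end{Lemma}

The training sample $\mathbf{X}$ consists of $n$ independent observations, of which $\bx_{i1},\ldots,\bx_{in_i}$ come from class $i$. Write $\xb_i$ for the class means, $\xb$ for the overall mean, and
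\begin{align*}
\hS=\frac1{n-K}\sum_{i=1}^K\sum_{j=1}^{n_i}(\bx_{ij}-\xb_i)(\bx_{ij}-\xb_i)\trans,\qquad \hB=\sum_{i=1}^K\frac{n_i}{n}(\xb_i-\xb)(\xb_i-\xb)\trans.
\end{align*}
The misclassification rate of a rule $T$ given $\mathbf{X}$, and the optimal rate, are
\begin{align*}
R_T(\mathbf{X})=1-\frac1K\int f_{T(\bx)}(\bx)\,d\bx,\qquad R_{OPT}=1-\frac1K\int\max_if_i(\bx)\,d\bx.
\end{align*}
We call $T$ asymptotically optimal if $R_T(\mathbf{X})/R_{OPT}-1=o_p(1)$.

\section{Sparse Fisher's discriminant analysis with thresholded constraints}\label{sec3}

The estimator of \citet{LQa} has tuning parameters $\tau>0$, $0<\lambda\le1$ and $\kappa\ge0$. Define
\begin{align*}
q(\ba)=\ba\trans\hS\ba+\tau\left\{(1-\lambda)\|\ba\|_2^2+\lambda\|\ba\|_1^2\right\}.
\end{align*}
For $k=1,\ldots,m$ in turn, $\ha_k$ is any global solution of
\begin{align}
\max_{\ba\in\mathbb{R}^p}\ \ba\trans\hB\ba,\quad\text{subject to}\quad q(\ba)=1,\quad \ba\trans\hxi_j=0,\quad j<k, \label{opt}
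\end{align}
and $\hxi_k$ is obtained from $\hB\ha_k$ by applying $z\mapsto{\rm sign}(z)(|z|-\kappa/2)_+$ to each coordinate. The only property of $\hxi_k$ needed for asymptotic optimality is
\begin{align}
\|\hxi_k-\hB\ha_k\|_\infty\le\kappa/2. \label{soft}
\end{align}
Taking $\kappa=0$ gives the unthresholded directions of \citet{QLCZ}.

Let $\hA=[\ha_1,\ldots,\ha_m]$ and let $\hV$ be its column space. The sparse rule is
\begin{align}
T(\bx)=\mathop{\rm arg\,min}_{1\le i\le K}\ (\bx-\xb_i)\trans\hD(\bx-\xb_i),\qquad \hD=\hA(\hA\trans\hS\hA)^{-1}\hA\trans. \label{rule}
\end{align}
We will see that, with probability tending to one, the inverse exists and ties occur only on a null set.

\section{Asymptotic consistency and asymptotic optimality}\label{sec4}

From now on $n,p\to\infty$ and $s_n=\sqrt{K\log p/n}\to0$. The means and the covariance matrix may vary with $n$. The constants in the following conditions are positive and do not depend on $n$ or $p$.

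\begin{Condition}\label{cond1}\quad
\begin{itemize}
\item[(a).] Either $(n_1,\ldots,n_K)$ is multinomial with equal cell probabilities, or it is nonrandom and $\max_i|n_i/n-1/K|\le C_0s_n$ for all large $n$.
\item[(b).] The diagonal entries of $\bS$ are at most $c_0$.
\end{itemize}
\end{Condition}

\begin{Condition}\label{cond2}\quad
\begin{itemize}
\item[(a).] $\nu_m\ge c_1$.
\item[(b).] $\nu_k-\nu_{k+1}\ge c_2\nu_k$ for $1\le k<m$.
\item[(c).] $\nu_1\le c_3\nu_m$.
\end{itemize}
\end{Condition}

\begin{Condition}\label{cond3}
The tuning parameters are nonrandom and satisfy the following.
\begin{itemize}
\item[(a).] $\lambda_0\le\lambda_n\le1$ for all large $n$, and $\tau_n=C_\tau s_n$, where the constant $C_\tau$ is such that $P(\|\hS-\bS\|_\infty>\lambda_0\tau_n/2)=O(p^{-1})$.
\item[(b).] $0\le\kappa_n=o(\nu_1\sqrt{s_n})$.
\end{itemize}
\end{Condition}

Condition \ref{cond2} (b) is used only in Section \ref{sec42}. We measure sparsity by
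\begin{align*}
\Lambda=\max_{k\le m}\|\ba_k\|_1,\qquad \eps_n=\Lambda^2s_n.
\end{align*}
The measure used by \citet{LQa} is the larger quantity $\Lambda_p=\max_k\max\{\|\ba_k\|_1,\|\bS\ba_k\|_1\}$. Since $1=\ns{\ba_1}^2\le c_0\|\ba_1\|_1^2$, we have
\begin{align}
\Lambda\ge c_0^{-1/2},\qquad \Lambda s_n\le c_0^{1/2}\eps_n. \label{Lam}
\end{align}
The first part of the next lemma shows that Condition \ref{cond3} (a) can always be met.

\begin{Lemma}\label{lemProb}
Under Condition \ref{cond1}, every sufficiently large $C_\tau$ satisfies the probability requirement in Condition \ref{cond3} (a). If Condition \ref{cond3} (a) holds, then for a constant $c_4$ depending only on $c_0$ and $C_0$, the event
\begin{align*}
\cE_n=\left\{\|\hS-\bS\|_\infty\le\frac{\lambda_0\tau_n}{2},\quad \max_i\|\xb_i-\bmu_i\|_\infty\le c_4s_n,\quad \max_i\left|\frac{n_i}n-\frac1K\right|\le c_4s_n\right\}
\end{align*}
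has probability $1-O(p^{-1})$.
\end{Lemma}

Below, $C$ denotes a positive constant that may change at each occurrence and depends only on $K$ and the constants in the conditions assumed. The sequence $\kappa_n$ affects how large $n$ must be, but not $C$.

\subsection{Asymptotic optimality}

Our first theorem says that the estimated span consists of sparse vectors and is close to $\bV$.

\begin{Theorem}\label{thmSpan}
Suppose that Conditions \ref{cond1}, \ref{cond2} (a), \ref{cond2} (c) and \ref{cond3} hold, and that $\eps_n\to0$. For all large $n$, in $\cE_n$, the $\ha_k$ are linearly independent, $\bP$ maps $\hV$ onto $\bV$, and every $\bu\in\hV$ satisfies
\begin{align}
\|\bu\|_1\le C\Lambda\ns{\bu},\qquad \ns{\bu-\bP\bu}^2\le C\eps_n\ns{\bP\bu}^2. \label{span}
\end{align}
\end{Theorem}

The second theorem concerns general linear rules and is nonasymptotic. For $i\ne j$, let $\bw_{ij}=-\bw_{ji}\ne\mathbf{0}$ and $\bb_{ij}=\bb_{ji}$ be vectors that may depend on $\mathbf{X}$. Class $i$ is preferred to class $j$ on the half-space $H_{ij}=\{\bx:\bw_{ij}\trans(\bx-\bb_{ij})>0\}$.

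\begin{Theorem}\label{thmRisk}
Let $T$ be a rule that assigns almost every $\bx$ to a class preferred at $\bx$ to all other classes. Suppose that, for some $t\ge0$,
\begin{align}
\frac{\bw_{ij}\trans(\bmu_i-\bb_{ij})}{\ns{\bw_{ij}}}\ge\frac{\Delta_{ij}}2-t\qquad\text{for all }i\ne j. \label{margin}
\end{align}
Then, with $\Delta=\max_{i\ne j}\Delta_{ij}$,
\begin{align*}
\frac{R_T(\mathbf{X})}{R_{OPT}}-1\le\binom K2\left\{e^{(1+\Delta/2)t}-1\right\}.
\end{align*}
\end{Theorem}

Together they give the main result.

\begin{Theorem}\label{thmMain}
Suppose that Conditions \ref{cond1}, \ref{cond2} (a), \ref{cond2} (c) and \ref{cond3} hold, and that $\nu_1\Lambda^2s_n\to0$. For all large $n$, in $\cE_n$, the rule \eqref{rule} satisfies
\begin{align}
0\le\frac{R_T(\mathbf{X})}{R_{OPT}}-1\le C\nu_1\Lambda^2s_n. \label{new}
\end{align}
In particular, it is asymptotically optimal with rate $O_p(\nu_1\Lambda^2s_n)$.
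\end{Theorem}

\begin{Remark}\quad\rm
\begin{itemize}
\item[(1).] Theorem \ref{thmMain} contains Theorem 4.6 of \citet{LQa}, in which $\nu_k$ is written $\lambda_k(\boldsymbol{\Xi})$. Their Condition 1 implies ours, and their Condition 2 is ours. They choose $\tau_n=C_\tau s_n$ so that $\|\hS-\bS\|_\infty\le\lambda_0\tau_n/\{2(1+c_1^{-1})\}$ with probability at least $1-p^{-1}$, and take $\lambda_n\in(\lambda_0,1)$ for large $n$. This implies Condition \ref{cond3} (a). Their threshold is
\begin{align*}
\kappa_n=\widetilde C\nu_1\Lambda_ps_n=\widetilde C\nu_1\sqrt{s_n}\,(\Lambda_p^2s_n)^{1/2},
\end{align*}
which satisfies Condition \ref{cond3} (b) because $\Lambda_p^2s_n\le\eta_n/c_1\to0$. Finally, $\nu_1\Lambda^2s_n\le\eta_n\le\sqrt{\eta_n\log(1/\eta_n)}$ for large $n$, so \eqref{new} implies \eqref{old}.
\item[(2).] For $K=2$, \eqref{new} is the rate in their Theorem 4.3. Thus the same rate holds for every fixed $K$, which answers their question for this rule.
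\item[(3).] The choice $\kappa_n=0$ is allowed. Hence the directions of \citet{QLCZ}, used in \eqref{rule}, are asymptotically optimal under the conditions of Theorem \ref{thmMain}, with no sparsity assumption on the vectors $\bS\ba_k$.
\end{itemize}
\end{Remark}

\subsection{Consistency of the individual components}\label{sec42}

When the eigenvalues are separated, the same determinant also identifies each direction. The next theorem is not needed for Theorem \ref{thmMain}. It recovers the rates of Theorem 4.4 in \citet{LQa}, on our event $\cE_n$ in place of theirs. Choose signs so that $\ba_k\trans\bS\ha_k\ge0$. Let $\mathbf{Q}_k$ and $\widehat{\mathbf{Q}}_k$ be the Euclidean orthogonal projections onto the spans of $\bB\ba_1,\ldots,\bB\ba_k$ and $\hxi_1,\ldots,\hxi_k$, respectively.

\begin{Theorem}\label{thmCons}
Suppose that Conditions \ref{cond1}--\ref{cond3} hold and that $\eps_n\to0$. For all large $n$, in $\cE_n$, and for $1\le k\le m$,
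\begin{align*}
\|\ha_k\|_1\le C\Lambda,\qquad \ns{\ha_k-\ba_k}^2\le C\eps_n.
\end{align*}
Suppose in addition that the eigenvalues of $\bS$ lie in $[c_0^{-1},c_0]$, that $\Lambda_p^2s_n\to0$, and that $\kappa_n=\widetilde C\nu_1\Lambda_ps_n$ for a sufficiently large constant $\widetilde C$. Then also
\begin{align*}
\|\ha_k-\ba_k\|_2^2\le C\eps_n,\qquad \|\widehat{\mathbf{Q}}_k-\mathbf{Q}_k\|^2\le C'\Lambda_p^2s_n,
\end{align*}
where the constant $C'$ may depend on $\widetilde C$ as well.
\end{Theorem}

\section*{Appendix A: Proofs of theorems}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We omit the subscript $n$ from $s$, $\eps$, $\tau$ and $\kappa$. Except in the proof of Theorem \ref{thmRisk}, we work in $\cE_n$ with $n$ large. We often use the inequality $|\bu\trans\mathbf{M}\bu|\le\|\mathbf{M}\|_\infty\|\bu\|_1^2$. The following lemma is proved in Appendix B.

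\begin{Lemma}\label{lemB}
Assume Conditions \ref{cond1} and \ref{cond2} (a), and let $c_0^{-1/2}\le L\le1/s$. In $\cE_n$,
\begin{align*}
|\bu\trans(\hB-\bB)\bv|\le C\nu_1sL\qquad\text{whenever}\quad \ns{\bu},\ns{\bv}\le1\quad\text{and}\quad\|\bu\|_1,\|\bv\|_1\le L.
\end{align*}
\end{Lemma}

\subsection{Proof of Theorem \ref{thmSpan}}

Let $\bGam=\bA\trans\bS\hA$, an $m\times m$ matrix with columns $\bg_k$, and let $\br_k=\ha_k-\bP\ha_k$. Then $\bP\hA=\bA\bGam$ and $\ns{\ha_k}^2=\|\bg_k\|_2^2+\ns{\br_k}^2$. By \eqref{spec}, the matrix
\begin{align*}
\bG=\bN^{-1/2}\hA\trans\bB\hA\bN^{-1/2}=\bN^{-1/2}\bGam\trans\bN\bGam\bN^{-1/2}
\end{align*}
has determinant $(\det\bGam)^2$. We bound this determinant from both sides.

\medskip\noindent{\it Upper bound.} Put $c=\lambda_0C_\tau/2$. The penalty in $q(\ha_k)$ is at least $2cs\|\ha_k\|_1^2$, and $\|\hS-\bS\|_\infty\le cs$. So $q(\ha_k)=1$ gives
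\begin{align}
\|\bg_k\|_2^2+\ns{\br_k}^2+cs\|\ha_k\|_1^2\le1. \label{budget}
\end{align}
By Hadamard's inequality, for every $k$,
\begin{align}
\det\bG\le\prod_{j=1}^m\|\bg_j\|_2^2\le\|\bg_k\|_2^2\le1-\ns{\br_k}^2-cs\|\ha_k\|_1^2. \label{upper}
\end{align}

\medskip\noindent{\it Lower bound.} Let $L=\max\{\sqrt m\Lambda,\|\ha_1\|_1,\ldots,\|\ha_m\|_1\}$. By \eqref{budget}, $\ns{\ha_k}\le1$ and $sL^2\le C$. Hence $sL\le C\sqrt s\to0$, and Lemma \ref{lemB} applies with this $L$.

Problem \eqref{opt} has only $k-1$ linear constraints. They are therefore satisfied by some $\bu$ in the span of $\ba_1,\ldots,\ba_k$ with $\ns{\bu}=1$. For this vector,
\begin{align*}
\bu\trans\bB\bu\ge\nu_k,\qquad\|\bu\|_1\le\sqrt m\Lambda,\qquad 0<q(\bu)\le1+(cs+\tau)\|\bu\|_1^2\le1+C\eps.
\end{align*}
Since $\bu/\sqrt{q(\bu)}$ is feasible, $\ha_k\trans\hB\ha_k\ge\bu\trans\hB\bu/q(\bu)$. Applying Lemma \ref{lemB} to both sides and using $\nu_1\le c_3\nu_k$, we obtain
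\begin{align}
G_{kk}\ge1-C(\eps+sL). \label{diag}
\end{align}
For $j<k$, the constraint $\ha_k\trans\hxi_j=0$ and \eqref{soft} give $|\ha_k\trans\hB\ha_j|\le\kappa L/2$. By Lemma \ref{lemB} and Condition \ref{cond3} (b),
\begin{align}
|G_{jk}|\le C\rho_n\sqrt s\,L,\qquad\text{where}\quad\rho_n=\frac{\kappa}{\nu_1\sqrt s}+\sqrt s\to0. \label{off}
\end{align}
All entries of $\bG$ are at most $\nu_1/\nu_m\le c_3$ in absolute value. In the expansion of $\det\bG$ over permutations, every term other than the diagonal product has at least two off-diagonal factors. Therefore
\begin{align}
\Big|\det\bG-\prod_{k=1}^mG_{kk}\Big|\le C\rho_n^2sL^2,\qquad\text{and so}\qquad\det\bG\ge1-C(\eps+sL+\rho_n^2sL^2). \label{lower}
\end{align}

\medskip\noindent{\it Comparison.} By \eqref{upper} and \eqref{lower}, for every $k$,
\begin{align}
\ns{\br_k}^2+cs\|\ha_k\|_1^2\le1-\det\bG\le Cs(\Lambda^2+L+\rho_n^2L^2). \label{compare}
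\end{align}
Maximizing over $k$ gives $L^2\le C(\Lambda^2+L+\rho_n^2L^2)$. Since $\rho_n\to0$ and $\Lambda\ge c_0^{-1/2}$, it follows that $L\le C\Lambda$. Substituting this in \eqref{compare} and using \eqref{Lam},
\begin{align}
\|\ha_k\|_1\le C\Lambda,\qquad\ns{\br_k}^2\le C\eps,\qquad(\det\bGam)^2\ge1-C\eps. \label{key}
\end{align}
The entries of $\bGam$ lie in $[-1,1]$, so Cramer's rule gives $\|\bGam^{-1}\|\le C$. In particular, the $\ha_k$ are independent and $\bP\hV=\bV$. For $\bu=\sum_kz_k\ha_k$,
\begin{align*}
\|\mathbf{z}\|_1\le C\|\bGam\mathbf{z}\|_2=C\ns{\bP\bu}\le C\ns{\bu},\qquad\bu-\bP\bu=\sum_kz_k\br_k.
\end{align*}
Now \eqref{span} follows from \eqref{key} and the triangle inequality.\qed

\subsection{Proof of Theorem \ref{thmRisk}}

For each pair of classes, define
\begin{align*}
e_{ij}=\int_{H_{ji}}f_i+\int_{H_{ij}}f_j,\qquad e_{ij}^*=\int\min(f_i,f_j)=2\Phi(-\Delta_{ij}/2).
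\end{align*}
As $H_{ij}$ and $H_{ji}$ partition $\mathbb{R}^p$ up to a hyperplane,
\begin{align*}
e_{ij}-e_{ij}^*=\int_{H_{ji}}(f_i-f_j)_++\int_{H_{ij}}(f_j-f_i)_+\ge0.
\end{align*}
For almost every $\bx$, if $T(\bx)=j$ then $\bx\in H_{ji}$ for all $i\ne j$. Hence, almost everywhere,
\begin{align*}
\max_if_i-f_T\le\sum_j\sum_{i\ne j}(f_i-f_j)_+\mathbf{1}_{H_{ji}}.
\end{align*}
Integration gives $K\{R_T(\mathbf{X})-R_{OPT}\}\le\sum_{i<j}(e_{ij}-e_{ij}^*)$. Also $KR_{OPT}=\int(\sum_lf_l-\max_lf_l)\ge e_{ij}^*$ for every pair. Thus
\begin{align}
\frac{R_T(\mathbf{X})}{R_{OPT}}-1\le\sum_{i<j}\left(\frac{e_{ij}}{e_{ij}^*}-1\right). \label{pairs}
\end{align}
By \eqref{margin}, $e_{ij}\le2\Phi(-\Delta_{ij}/2+t)$. It remains to compare two normal tails. For $z\ge0$,
\begin{align*}
-\frac{d}{dz}\frac{\phi(z)}{1+z}=\phi(z)\frac{1+z+z^2}{(1+z)^2}\le\phi(z).
\end{align*}
Integrating over $[y,\infty)$ shows that $\phi(y)/\Phi(-y)\le1+y$ for $y\ge0$. For $y<0$ this ratio is at most $2\phi(0)<1$. The ratio is the derivative of $-\log\Phi(-y)$, so $\Phi(-x+t)\le e^{(1+x)t}\Phi(-x)$ for all $x,t\ge0$. Take $x=\Delta_{ij}/2$ and substitute in \eqref{pairs}.\qed

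\subsection{Proof of Theorem \ref{thmMain}}

Since $\nu_1\ge c_1$, we have $\eps\to0$ and Theorem \ref{thmSpan} applies. By its $l_1$ bound and \eqref{Lam}, every $\bu\in\hV$ satisfies
\begin{align}
\big|\bu\trans\hS\bu-\ns{\bu}^2\big|\le C\eps\ns{\bu}^2,\qquad\max_l|\bu\trans(\xb_l-\bmu_l)|\le C\eps\ns{\bu}. \label{unif}
\end{align}
In particular, $\hA\trans\hS\hA$ is invertible. Fix $i\ne j$ and put
\begin{align*}
\bd=\bmu_i-\bmu_j,\qquad\hd=\xb_i-\xb_j,\qquad\bw=\hD\hd\in\hV,\qquad\bb=(\xb_i+\xb_j)/2.
\end{align*}
The rule \eqref{rule} prefers $i$ to $j$ exactly when $\bw\trans(\bx-\bb)>0$. The definition of $\hD$ gives $\bu\trans\hS\bw=\bu\trans\hd$ for all $\bu\in\hV$. So $\widehat\Delta=(\bw\trans\hS\bw)^{1/2}$ satisfies $\widehat\Delta^2=\bw\trans\hd$.

By Lemma \ref{lemPop} and Theorem \ref{thmSpan}, there is $\bu\in\hV$ with $\bP\bu=\bS^{-1}\bd/\Delta_{ij}$. Then $\ns{\bP\bu}=1$, $\bu\trans\bd=\Delta_{ij}$ and $\ns{\bu}^2\le1+C\eps$. By \eqref{unif} and the Cauchy--Schwarz inequality,
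\begin{align*}
\Delta_{ij}-C\eps\le\bu\trans\hd=\bu\trans\hS\bw\le(1+C\eps)\widehat\Delta.
\end{align*}
Since $\Delta_{ij}^2\ge2Kc_1$, this shows that $\bw\ne\mathbf{0}$, so ties in \eqref{rule} lie in finitely many hyperplanes. Using \eqref{unif} again, together with $\Delta_{ij}^2\le2K\nu_1$,
\begin{align*}
\frac{\bw\trans(\bmu_i-\bb)}{\ns{\bw}}=\frac{\widehat\Delta^2/2-\bw\trans(\xb_i-\bmu_i)}{\ns{\bw}}\ge\frac{\widehat\Delta}{2(1+C\eps)}-C\eps\ge\frac{\Delta_{ij}}2-C\sqrt{\nu_1}\,\eps.
\end{align*}
Theorem \ref{thmRisk} applies with $t=C\sqrt{\nu_1}\,\eps$. Its exponent is at most $C\nu_1\eps\to0$, which proves \eqref{new}. The last assertion follows from Lemma \ref{lemProb}.\qed

\subsection{Proof of Theorem \ref{thmCons}}

We keep the notation of the proof of Theorem \ref{thmSpan}, where the bound on $\|\ha_k\|_1$ was obtained. As $L\le C\Lambda$, \eqref{diag} and \eqref{off} give $G_{kk}\ge1-C\eps$ and $|G_{jk}|\le C\sqrt\eps$ for $j\ne k$. Moreover, \eqref{upper} and \eqref{lower} give $\prod_kG_{kk}\le1+C\eps$. Hence $\|\bG-\bI\|\le C\sqrt\eps$, and so $\|\bGam\trans\bN\bGam-\bN\|\le C\nu_1\sqrt\eps$.

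The eigenvalues $x_1,\ldots,x_m$ of $\bGam\bGam\trans$ have sum at most $m$ and product at least $1-C\eps$. Since $(x-1)^2\le2m(x-1-\log x)$ on $(0,m]$, we get $\sum_l(x_l-1)^2\le C\eps$. Therefore
\begin{align*}
\bN\bGam-\bGam\bN=(\bI-\bGam\bGam\trans)\bN\bGam+\bGam(\bGam\trans\bN\bGam-\bN)
\end{align*}
has norm at most $C\nu_1\sqrt\eps$. Its $(j,k)$ entry is $(\nu_j-\nu_k)\Gamma_{jk}$, and $|\nu_j-\nu_k|\ge c_2\nu_1/c_3$ for $j\ne k$. So $\Gamma_{jk}^2\le C\eps$ for $j\ne k$. As $\|\bg_k\|_2^2\ge\det\bG\ge1-C\eps$ and $0\le\Gamma_{kk}\le1$, we obtain $\Gamma_{kk}\ge1-C\eps$. Thus
\begin{align*}
\ns{\ha_k-\ba_k}^2\le2-2\Gamma_{kk}\le C\eps.
\end{align*}

Now make the additional assumptions. The $l_2$ bound is immediate. By \eqref{spec}, the vector $\mathbf{y}=\bB\ha_k=\sum_j\nu_j\Gamma_{jk}\bS\ba_j$ has $\|\mathbf{y}\|_1\le m\nu_1\Lambda_p$. Apply Lemma \ref{lemB} with $\bv=\ha_k$ and $\bu=c_0^{-1/2}\be_l$, where $\be_l$ is a coordinate vector. This gives $\|\hB\ha_k-\mathbf{y}\|_\infty\le C\nu_1\Lambda s$, which is at most $\kappa/2$ for large $\widetilde C$ because $C$ does not depend on $\widetilde C$. The $l$-th coordinate of $\hxi_k$ then lies between $0$ and $y_l$ and is within $\kappa$ of $y_l$. Hence
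\begin{align*}
\|\hxi_k-\mathbf{y}\|_2^2\le\kappa\|\mathbf{y}\|_1\le m\widetilde C\nu_1^2\Lambda_p^2s,\qquad\|\mathbf{y}-\bB\ba_k\|_2\le c_0\nu_1\|\ha_k-\ba_k\|_2\le C\nu_1\sqrt\eps.
\end{align*}
So $\widehat{\mathbf{Z}}=[\hxi_1/\nu_1,\ldots,\hxi_k/\nu_k]$ and $\mathbf{Z}=[\bS\ba_1,\ldots,\bS\ba_k]$ satisfy $\|\widehat{\mathbf{Z}}-\mathbf{Z}\|^2\le C'\Lambda_p^2s\to0$. The singular values of $\mathbf{Z}$ lie in $[c_0^{-1/2},c_0^{1/2}]$. Replacing the factors of $\mathbf{Q}_k=\mathbf{Z}(\mathbf{Z}\trans\mathbf{Z})^{-1}\mathbf{Z}\trans$ one at a time by those of $\widehat{\mathbf{Q}}_k$ gives $\|\widehat{\mathbf{Q}}_k-\mathbf{Q}_k\|\le C\|\widehat{\mathbf{Z}}-\mathbf{Z}\|$.\qed

\section*{Appendix B: Proofs of technical lemmas}

\noindent\underline{\bf Proof of Lemma \ref{lemPop}}\medskip

The range of $\bB$ is the span of the $\bmu_i$, and by \eqref{spec} it equals $\bS\bV$. This proves the first claim. The $K\times m$ matrix with entries $\theta_{ik}=\bmu_i\trans\ba_k/\sqrt{K\nu_k}$ has orthonormal columns that each sum to zero. Appending the constant column $K^{-1/2}$ makes it an orthogonal matrix, so $\sum_k(\theta_{ik}-\theta_{jk})^2=2$ for $i\ne j$. Expanding $\bS^{-1}(\bmu_i-\bmu_j)$ in the basis $\ba_1,\ldots,\ba_m$ gives $\Delta_{ij}^2=K\sum_k\nu_k(\theta_{ik}-\theta_{jk})^2$, and the bounds follow.\qed

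\bigskip\noindent\underline{\bf Proof of Lemma \ref{lemProb}}\medskip

In the multinomial case, Hoeffding's inequality gives $P(|n_i/n-1/K|>s)\le2p^{-2K}$. In either case we may therefore condition on class sizes with $\max_i|n_i/n-1/K|\le\max(1,C_0)s$. Then $n_i\ge n/(2K)$ for large $n$. Each coordinate of $\xb_i-\bmu_i$ is centered normal with variance at most $2Kc_0/n$, so it exceeds $\sqrt{8c_0}\,s$ in absolute value with probability at most $2p^{-2}$. A union bound controls all $Kp$ coordinates.

For fixed $\bv$, the variable $\bv\trans\hS\bv$ is distributed as $\ns{\bv}^2\chi_d^2/d$ with $d=n-K$. By Lemma 1 of \citet{LM},
\begin{align*}
P\left(|\chi_d^2-d|\ge2\sqrt{dx}+2x\right)\le2e^{-x},\qquad x>0.
\end{align*}
Take $x=3\log p$ and let $\bv$ range over the at most $2p^2$ vectors $\be_k\pm\be_l$, which have $\ns{\bv}^2\le4c_0$. By polarization, with probability at least $1-4/p$, $\|\hS-\bS\|_\infty$ is at most $s$ times a constant depending only on $K$ and $c_0$. Both assertions follow.\qed

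\bigskip\noindent\underline{\bf Proof of Lemma \ref{lemB}}\medskip

Let $\pi_i=n_i/n$. Define $\mathbf{h}(\bu),\widehat{\mathbf{h}}(\bu)\in\mathbb{R}^K$ to have entries $K^{-1/2}\bu\trans\bmu_i$ and $\pi_i^{1/2}\bu\trans(\xb_i-\xb)$, respectively. Then
\begin{align*}
\bu\trans\bB\bv=\mathbf{h}(\bu)\trans\mathbf{h}(\bv),\qquad\bu\trans\hB\bv=\widehat{\mathbf{h}}(\bu)\trans\widehat{\mathbf{h}}(\bv),\qquad\|\mathbf{h}(\bu)\|_2\le\sqrt{\nu_1}.
\end{align*}
In $\cE_n$ we have $|\bu\trans(\xb_i-\bmu_i)|\le c_4sL$ and $|\pi_i^{1/2}-K^{-1/2}|\le Cs$. Also $\xb=\sum_i\pi_i(\xb_i-\bmu_i)+\sum_i(\pi_i-1/K)\bmu_i$. Consequently
\begin{align*}
\|\widehat{\mathbf{h}}(\bu)-\mathbf{h}(\bu)\|_2\le Cs(L+\sqrt{\nu_1})\le C\sqrt{\nu_1}\,sL,
\end{align*}
because $L$ and $\nu_1$ are bounded away from zero. The same bounds hold for $\bv$. Hence $|\bu\trans(\hB-\bB)\bv|\le C\nu_1(sL+s^2L^2)\le C\nu_1sL$.\qed

\end{document}
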